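# A Short Proof of the Sample Complexity of Model Alignment with Human Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Bayati bound the sample complexity of a two-stage procedure that selects features by Lasso and then refines their coefficients by probabilistic bisection on noisy comparisons. The hard step is the geometric convergence of the bisection medians, for which they rely on a nine-lemma excursion analysis of Frazier, Henderson, and Waeber. We replace that analysis by a one-page argument with a single potential function. The result is a self-contained proof of the two-stage theorem, for the same algorithm and with the same rates. No assumption is added unless the algorithm's update parameter lies in an explicit discrete sequence. For those values we prove the theorem when the utility gap is bounded, and we show that without this restriction it is false.

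## 1. Introduction

Judging which of two predictions is better is often easier than supplying an accurate label. Cao and Bayati (2024), henceforth CB, quantify this advantage for sparse linear models. Their procedure, SL+LHF, uses labels to find the $s$ relevant features. It then locates each coefficient with a comparison-based search called MAPB. Their main result (CB, Theorem 5) gives accuracy $\varepsilon$ in the $\ell_\varrho$ norm at a total cost of
$$
\widetilde O\big(\sigma^2/\beta^2+s\,\underline\mu_a^{-2}+c^{-2}s^{1+2\kappa/\varrho}\varepsilon^{-2\kappa}\big).
$$
Here $\sigma$ is the label noise, $\beta$ is the minimum signal, and $c,\kappa,\underline\mu_a$ describe the evaluator.

The difficulty is that MAPB never discards a region. It reweights a density according to answers that may be wrong with constant probability, so its median can move away from the target after coming close. The existing proof follows these departures and returns one by one. We ask:

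> *Can the error of the final median be bounded without following its excursions?*

### 1.1. Our Contributions

**A direct potential argument.** We show that one explicit function of two posterior masses contracts in expectation. It does so in one step when the query is to the right of the target, and in a fixed number of steps otherwise. Markov's inequality then bounds the error. The argument needs no last-exit time, no decomposition into cycles, and no large-deviation bound for occupation times.

**A complete proof of the main theorem.** We prove the scalar guarantees (CB, Theorems 1–3) and the two-stage theorem without invoking any lemma of CB or any result on bisection or on Lasso. The outside tools are sub-Gaussian tail bounds, including Hoeffding's inequality, the maximal inequality for nonnegative supermartingales, and first-order conditions for convex minimization.

**A necessary correction.** MAPB has a user-chosen parameter $p\in(1/2,1)$. For a discrete sequence of values, the smallest being $(1+\sqrt5)/4\approx0.809$, correct answers can trap the median in a cycle. At these values the guarantees can fail if the utility gap is unbounded (Proposition 1). We prove them in every other case. In particular, all admissible $p$ are covered when the utility is continuous.

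## 2. Literature Review

*Probabilistic Bisection.* The method is due to Horstein (1963). Waeber et al. (2013) prove geometric convergence for a random target and a constant error rate. A recent paper (ICML 2026) obtains a geometric rate and, according to its abstract, does so by analyzing how the queries oscillate around the target. The closest work is Frazier et al. (2019), which allows a fixed target and varying error rates, as MAPB requires. CB use its Lemmas 1–3 and 9, and the last of these rests on its Lemmas 4–8. We take from that paper the division of the target's left side into a far and a near region, and the idea that their relative mass gives a supermartingale. What is new is the potential that turns this idea into an error bound directly.

*Noisy Binary Search.* Posterior odds already serve as a potential in the discretized algorithm of Burnashev and Zigangirov (1974). Gretta and Price (2024) give sharp bounds for discrete search. These results concern other algorithms and do not bound the error of MAPB.

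*Other Ingredients.* Drift conditions over a state-dependent number of steps are classical (Meyn and Tweedie 1994), and Shayevitz and Feder (2011) use contraction arguments for Horstein's scheme with a random target. Schalkwijk (1971) found that the medians follow regular paths at special error probabilities; this phenomenon underlies our counterexample. Lemma 1 uses the method of mixtures (Robbins 1970). Lemma 2 is the primal–dual witness argument of Wainwright (2009), included for completeness. Its curvature step, the Hoeffding bound at the cap, and the union bound over coordinates follow CB.

## 3. Model

We keep the setting of CB and the numbering of their assumptions.

### 3.1. Labeled Data

We observe $Y=\boldsymbol X\boldsymbol\theta^*+\boldsymbol\xi$ with $\boldsymbol X\in\mathbb R^{n\times d}$. The support $S$ of $\boldsymbol\theta^*$ has size $s$, where $1\le s<d$, and $|\theta_i^*|\ge\beta>0$ for $i\in S$.

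### 3.2. Human Comparisons

Consider one coordinate, with target $\theta^*$ in a compact interval $I$. A query at $\theta$ presents the candidates $\theta\pm\Delta/2$ to an evaluator with utility $u$. Write $D(\theta)=u(\theta+\Delta/2)-u(\theta-\Delta/2)$. Given the past, repeated comparisons at $\theta$ are independent signs, equal to $+1$ with probability $(1+e^{-D(\theta)/\gamma})^{-1}$, where $\gamma>0$. Their mean is
$$
b(\theta)=\tanh\big(D(\theta)/(2\gamma)\big).
$$

**Assumption 1.** $\operatorname{sgn}D(\theta)=\operatorname{sgn}(\theta^*-\theta)$, and $|D|$ is lower semicontinuous.

## 4. Human Comparison in One Dimension

### 4.1. Probabilistic Bisection

Fix $\eta\in(0,1)$ and $p\in(1/2,1-\eta/2)$. Put $q=1-p$ and $\hbar_j=\sqrt{2j\log((j+1)/\eta)}$. MAPB takes a horizon $K$, a cap $m$, and a prior $\mu_0$ with positive density on $I$.

**Algorithm MAPB.** For $k=0,\dots,K-1$, let $\theta_k$ be the median of $\mu_k$ and do the following.

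1. *Vertical moves.* Collect comparisons at $\theta_k$ until their running sum satisfies $|S_j|\ge\hbar_j$. The *answer* $Z_k$ is the sign of that sum. If $m$ comparisons produce no crossing, stop and return $\widehat\theta=\theta_k$.
2. *Horizontal move.* Form $\mu_{k+1}$ by multiplying the density by $2p$ on the side of $\theta_k$ indicated by $Z_k$, and by $2q$ on the other side. The answer $+1$ indicates the right side.

If all $K$ moves are completed, return the median $\widehat\theta=\theta_K$ of $\mu_K$.

**Lemma 1 (Accuracy of a test).** *If $S_j$ are the partial sums of independent signs with nonpositive mean, then $\mathbb P(S_j\ge\hbar_j\text{ for some }j\ge1)\le\eta/2$.*

Call $p$ *resonant* if $2q(2p)^\ell=1$ for some integer $\ell$. Each $\ell\ge2$ gives one such value, and $\ell=2$ gives the smallest, $(1+\sqrt5)/4$.

### 4.2. Complexity of Horizontal Moves

**Assumption 2.** There are $c_0,a_0>0$ and $\varsigma\in(0,1]$ such that $(\theta^*-t,\theta^*]$ and $[\theta^*,\theta^*+t)$ each have prior mass at least $c_0t^\varsigma$ for $0<t\le a_0$.

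The next theorem concerns the horizontal updates alone, driven by an arbitrary sequence of answers. The *correct* answer is $+1$ if $\theta_k\le\theta^*$ and $-1$ otherwise.

**Theorem 1 (Horizontal moves).** *Let Assumption 2 hold, and let each answer be correct with probability at least $p$ given the past. If $p$ is resonant, suppose also that each answer is wrong with conditional probability at least $e_0>0$. There is a constant $C_*$, depending only on $p$ (and on $e_0$ in the resonant case), such that for all $\varepsilon>0$ and $\delta\in(0,1)$,*
$$
\mathbb P(\theta_K\le\theta^*-\varepsilon)\le\frac\delta8
\quad\text{whenever}\quad
K\ge\tau^\rightarrow(\delta,\varepsilon):=C_*\log\frac{8}{c_0\,\delta\min\{\varepsilon,a_0\}^\varsigma}.
\tag{4.1}
$$

By reflection, the same bound holds for $\mathbb P(\theta_K\ge\theta^*+\varepsilon)$, with $-1$ counted as correct when $\theta_k=\theta^*$. CB assume that such ties never occur, and the two bounds then give their Theorem 1. Their horizon is a maximum of three logarithmic terms with unspecified constants, and it dominates (4.1) for suitable values of those constants.

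The idea of the proof is as follows. Let $A_k$ be the posterior mass to the left of $\theta^*-\varepsilon$, and let $B_k$ be the mass between $\theta^*-\varepsilon$ and $\theta^*$. The potential is
$$
V_k=\sqrt{A_k/B_k}\;(A_k+B_k)^{-\nu}
$$
for a small $\nu>0$. A query to the right of the target leaves the first factor unchanged and shrinks the second in expectation. After a query to the left, the first factor shrinks in expectation within a fixed number of steps. Since $\nu$ is small, the second factor cannot undo that gain.

### 4.3. Vertical Moves and Sample Complexity

**Assumption 3.** There are $a,\lambda_\Delta>0$ and $\kappa\in(0,1]$ such that $|D(\theta)|\ge\lambda_\Delta|\theta-\theta^*|^\kappa$ for all $\theta\in I$ with $|\theta-\theta^*|\le a$.

Let $\underline\mu_a$ be the infimum of $|b|$ over $\{\theta\in I:|\theta-\theta^*|\ge a\}$, or $1$ if this set is empty. It is positive by Assumption 1 and compactness. The cap used by CB is
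$$
m=\Big\lceil\max\Big\{\tau_0,\ \frac8{g^2}\log\frac{2K}\delta\Big\}\Big\rceil,\qquad
g=\min\{c\varepsilon^\kappa,\underline\mu_a\},\qquad
c=\min\Big\{\frac{\lambda_\Delta}{8\gamma\log2},\frac1{6a^\kappa}\Big\},
\tag{4.2}
$$
where $\tau_0$ is the least positive integer such that $\hbar_j\le jg/2$ for all $j\ge\tau_0$.

**Condition (R).** Either $p$ is not resonant, or $|D|\le\gamma G$ on $I$ for some finite $G$.

From here on, $C_*$ depends only on $p$ when $p$ is not resonant, and only on $(p,\eta,G)$ otherwise.

**Theorem 2 (Sample complexity of MAPB; CB, Theorems 2 and 3).** *Under Assumptions 1–3 and (R), run MAPB with any integer $K\ge\tau^\rightarrow(\delta/2,\varepsilon)$ and the cap (4.2). Then*
$$
\mathbb P(|\widehat\theta-\theta^*|\le\varepsilon)\ge1-\delta,
$$
*and at most $Km$ comparisons are made on every sample path. For $K=\lceil\tau^\rightarrow(\delta/2,\varepsilon)\rceil$, we have $Km=\widetilde O(\underline\mu_a^{-2}+c^{-2}\varepsilon^{-2\kappa})$.*

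Queries equal to the target are allowed. The proof uses $g$ only as a lower bound for $|b|$ at distance more than $\varepsilon$ from the target. If every comparison off the target has accuracy at least $\underline p>1/2$, we may therefore take $g=2\underline p-1$, which gives CB's Corollary 1.

## 5. Model Alignment in Two Stages

### 5.1. The Supervised Stage

Let $X_j$ be the $j$th column of the design, which is treated as fixed. Put $\Sigma=\boldsymbol X^\top\boldsymbol X/n$ and $\Sigma_S=\boldsymbol X_S^\top\boldsymbol X_S/n$.

**Assumption 4.** The entries of $\boldsymbol\xi$ are i.i.d., centered, and sub-Gaussian with parameter $\sigma$.

**Assumption 5.** For constants $\alpha_1\in[0,1)$, $\alpha'\ge0$, and $c_{\min},\alpha_2,C>0$:

- (I) the vectors $w_j=(\boldsymbol X_S^\top\boldsymbol X_S)^{-1}\boldsymbol X_S^\top X_j$ satisfy $\|w_j\|_1\le\alpha_1$ for $j\notin S$;
- (II) $\lambda_{\min}(\Sigma_S)\ge c_{\min}$;
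- (III) $\|\Sigma v\|_\infty\ge\alpha_2\|v\|_\infty$ whenever $\|v_{S^c}\|_1\le\alpha'\|v_S\|_1$;
- (IV) $\|X_j\|_2\le C\sqrt n$ for all $j$.

The Lasso estimate $\widehat{\boldsymbol\theta}^{(1)}$ minimizes $\frac1{2n}\|Y-\boldsymbol X\boldsymbol\theta\|_2^2+\lambda_n\|\boldsymbol\theta\|_1$, and $\widehat S$ denotes its support. As in CB, set
$$
\zeta=\frac\beta4\min\Big\{\frac{\sqrt{c_{\min}}}\sigma,\frac{\alpha_2(1-\alpha_1)}{2C\sigma}\Big\},\qquad
\lambda_n=\frac{2C\sigma}{1-\alpha_1}\Big(\sqrt{\frac{2\log(d-s)}n}+\zeta\Big),
$$
$$
H_0=\max\Big\{\frac{128\sigma^2\log s}{\beta^2c_{\min}},\ \frac{512C^2\sigma^2\log(d-s)}{\beta^2\alpha_2^2(1-\alpha_1)^2},\ \frac{2\log(4/\delta)}{\zeta^2}\Big\}.
$$

**Lemma 2 (Support recovery).** *Under Assumptions 4 and 5, if $n\ge H_0$, then the event*
$$
\mathcal E_1=\big\{\widehat S=S,\ \|\widehat{\boldsymbol\theta}^{(1)}-\boldsymbol\theta^*\|_\infty\le3\beta/4\big\}
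$$
*has probability at least $1-\delta$.*

### 5.2. Complexity of SL+LHF

**Algorithm SL+LHF.** Fit the Lasso on $n=N_1=\lceil H_0\rceil$ labels. For each $i\in\widehat S$, replace $\widehat\theta_i^{(1)}$ by the output of MAPB with the uniform prior on $[\widehat\theta_i^{(1)}-\beta,\widehat\theta_i^{(1)}+\beta]$. Return the resulting vector $\widehat{\boldsymbol\theta}$.

All runs use the same budgets $\bar K,\bar m$. These are the least horizon and the corresponding cap in Theorem 2, for failure probability $\delta/s$, precision $\varepsilon/s^{1/\varrho}$, and $(c_0,\varsigma,a_0)=(1/(2\beta),1,\beta/4)$. As in CB, each $i\in S$ has its own comparison oracle with target $\theta_i^*$. The conditions on these oracles refer to the ranges $|\theta-\theta_i^*|\le2\beta$, with constants common to all coordinates, and $\underline\mu_a$ is the smallest of the $s$ corresponding values.

**Theorem 3 (Sample complexity of SL+LHF; CB, Theorem 5).** *Under Assumptions 1–5 and (R),*
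$$
\mathbb P(\|\widehat{\boldsymbol\theta}-\boldsymbol\theta^*\|_\varrho\le\varepsilon)\ge1-2\delta.
$$
*The number $N_2$ of comparisons is at most $|\widehat S|\bar K\bar m$ on every sample path. With probability at least $1-\delta$,*
$$
N_1+N_2\le N_1+s\bar K\bar m
=\widetilde O\Big(\frac{\sigma^2}{\beta^2}+s\,\underline\mu_a^{-2}+\frac{c^{-2}s^{1+2\kappa/\varrho}}{\varepsilon^{2\kappa}}\Big).
$$

Condition (R) does not appear in CB. It excludes only the combination of a resonant $p$ with an unbounded gap, and it cannot be omitted.

**Proposition 1.** *Let $p$ be resonant. There is a utility, with gap unbounded near the target, for which the following statements hold.*

1. *For some fixed target and the uniform prior, Assumptions 1–3 hold, but no value of $C_*$ makes the conclusion of Theorem 2 true for all $\delta$.*
2. *For every value of $C_*$, some instance satisfying Assumptions 1–5 violates the conclusion of Theorem 3.*

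*In both cases no query ever equals the target.*

## 6. Discussion and Concluding Remarks

The guarantee for SL+LHF depends only on the law of each run's output, and one contracting potential is enough to control that law. The argument also isolates the one obstruction to contraction, namely a run of correct answers that returns the mass on one side of the target exactly to $1/2$. We have not optimized $C_*$. The value we obtain without a lower bound on the error rate grows as $p$ approaches a resonance, and it would be useful to know the best choice of $p$.

## Appendix A. Proofs

### A.1. Proofs for Section 4

**Proof of Lemma 1.** A sign $Z$ with nonpositive mean satisfies $\mathbb Ee^{tZ}\le\cosh t\le e^{t^2/2}$ for $t\ge0$. Hence $M_j=\int_0^1e^{tS_j-jt^2/2}\,dt$ is a nonnegative supermartingale with $M_0=1$.

Suppose $S_j\ge\hbar_j$. Then $j\ge2$, because $\hbar_1>1$, and so $\sqrt{2j}\le S_j\le j$. The substitution $t=S_j/j-v/\sqrt j$ gives
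$$
M_j\ge\frac{e^{S_j^2/(2j)}}{\sqrt j}\int_0^{\sqrt2}e^{-v^2/2}\,dv\ge\frac{j+1}{\eta\sqrt j}\ge\frac2\eta,
$$
since the integral is at least $\sqrt2\,e^{-1/3}>1$ by Jensen's inequality. By the maximal inequality, $\mathbb P(\sup_jM_j\ge2/\eta)\le\eta/2$. $\square$

**Proof of Theorem 1.** Write $\mathbb E_k$ for expectation given the history before the answer $Z_k$. Define
$$
A_k=\mu_k\big((-\infty,\theta^*-\varepsilon]\big),\quad
B_k=\mu_k\big((\theta^*-\varepsilon,\theta^*]\big),\quad
x_k=A_k+B_k,\quad U_k=\sqrt{A_k/B_k}.
$$
If $\theta_K\le\theta^*-\varepsilon$, then $A_K\ge1/2$ and so $U_K\ge1$. It therefore suffices to bound $\mathbb EU_K$, and we may assume $A_0>0$. Since $\theta_k\le\theta^*$ exactly when $x_k\ge1/2$, the value of $x_{k+1}$ is
$$
\begin{array}{c|cc}
 &\text{correct answer}&\text{wrong answer}\\\hline
x_k<1/2&2p\,x_k&2q\,x_k\\
x_k\ge1/2&q+2p(x_k-\tfrac12)&p+2q(x_k-\tfrac12).
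\end{array}
\tag{A.1}
$$
Each update multiplies the density by $2p$ or $2q$, so on every path
$$
x_{k+1}\ge2q\,x_k,\qquad U_{k+1}\ge\sqrt{q/p}\;U_k.
\tag{A.2}
$$

*Step 1: one update.* Put $w=q/p$ if $Z_k$ is correct and $w=p/q$ otherwise. Then $\mathbb E_kw\le p(q/p)+q(p/q)=1$. We claim that
$$
U_{k+1}^2/U_k^2\le1+f(w-1)
\tag{A.3}
$$
for some $f\in[(x_k-\frac12)_+,1]$ determined by $\mu_k$.

If $x_k<1/2$, both masses are multiplied by the same factor, and we take $f=0$. Otherwise, up to normalization, the update multiplies the density to the left of the median by $w$. There are two cases.

- If $A_k\ge1/2$, the ratio in (A.3) equals $1+f(w-1)$ with $f=1/(2A_k)\ge1/2$.
- If $A_k<1/2$, let $f=(x_k-\frac12)/B_k$, the fraction of $B_k$ to the right of the median. The ratio equals $(1-f+f/w)^{-1}$. This harmonic mean is at most the arithmetic mean $1-f+fw$.

This proves (A.3). Now apply $\sqrt{1+t}\le1+t/2-\min\{t,0\}^2/8$, valid for $t\ge-1$, to $t=f(w-1)$. This variable has nonpositive conditional mean, and it equals $-f(p-q)/p$ with conditional probability at least $p$. Thus
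$$
\mathbb E_kU_{k+1}\le\Big(1-c_p\,(x_k-\tfrac12)_+^2\Big)U_k,\qquad c_p=\frac{(p-q)^2}{8p}.
\tag{A.4}
$$
In particular, $U_k$ is a supermartingale.

*Step 2: a fixed number of updates.* There are constants $J\in\mathbb N$ and $\chi>0$ such that
$$
\sum_{j=0}^{J-1}\mathbb E_k(x_{k+j}-\tfrac12)_+^2\ge\chi\qquad\text{on }\{x_k\ge1/2\}.
\tag{A.5}
$$
If $p$ is resonant, take $J=2$ and $\chi=e_0(p-\frac12)^2$, because a wrong answer gives $x_{k+1}\ge p$.

Otherwise some integer $\ell\ge1$ satisfies $q(2p)^{\ell-1}<1/2<q(2p)^\ell$. Choose $\iota>0$ with
$$
(q+2p\iota)(2p)^{\ell-1}<\tfrac12,\qquad q(2p)^\ell\ge\tfrac12+\iota.
$$
By (A.1), either $x_k\ge\frac12+\iota$ already, or $\ell+1$ correct answers lead to $x_{k+\ell+1}=(2p)^\ell x_{k+1}\ge\frac12+\iota$. So (A.5) holds with $J=\ell+2$ and $\chi=p^{\ell+1}\iota^2$.

Sum (A.4) over $J$ steps, and use (A.2) and (A.5). On $\{x_k\ge1/2\}$ this gives
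$$
\mathbb E_kU_{k+J}\le U_k-c_p\sum_{j=0}^{J-1}\mathbb E_k\big[U_{k+j}(x_{k+j}-\tfrac12)_+^2\big]\le(1-h)U_k,
\tag{A.6}
$$
where $h=c_p\chi(q/p)^{J/2}>0$.

*Step 3: the potential.* Choose $\nu\in(0,1/2]$ so small that $(1-h)(2q)^{-J\nu}<1$. Strict concavity gives $\frac12[(2p)^{1-\nu}+(2q)^{1-\nu}]<1$. We can therefore fix $r>0$ such that
$$
p(2p)^{-\nu}+q(2q)^{-\nu}\le e^{-r},\qquad(1-h)(2q)^{-J\nu}\le e^{-rJ}.
$$
Let $V_k=U_kx_k^{-\nu}$. Then
$$
\mathbb E_kV_{k+1}\le e^{-r}V_k\ \text{ on }\{x_k<\tfrac12\},\qquad
\mathbb E_kV_{k+J}\le e^{-rJ}V_k\ \text{ on }\{x_k\ge\tfrac12\}.
\tag{A.7}
$$
The first inequality follows from (A.1) and $U_{k+1}=U_k$. The second follows from (A.2) and (A.6).

Backward induction on $k$ now yields
$$
\mathbb E_kU_K\le e^{-r(K-J-k)}V_k,\qquad0\le k\le K.
$$
Indeed, for $k\ge K-J$ this holds because $\mathbb E_kU_K\le U_k\le V_k$. For smaller $k$, apply the induction hypothesis at time $k+1$ on $\{x_k<1/2\}$ and at time $k+J$ on its complement, and then use (A.7).

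Finally, $V_0\le\sqrt{A_0/(B_0x_0)}\le B_0^{-1/2}\le B_0^{-1}$. Assumption 2 therefore gives
$$
\mathbb P(\theta_K\le\theta^*-\varepsilon)\le\mathbb EU_K\le\frac{e^{-r(K-J)}}{c_0\min\{\varepsilon,a_0\}^\varsigma}.
$$
The logarithm in (4.1) exceeds $1$, so $C_*=J+1/r$ makes the right side at most $\delta/8$. $\square$

**Proof of Theorem 2.** We treat the two ways of returning separately.

*Return at the horizon.* For the analysis, whenever a test reaches its cap without crossing, supply the correct answer and let the process continue. This process agrees with MAPB for as long as MAPB runs. By Lemma 1, applied to the signs or to their negatives, each answer is wrong with conditional probability at most $\eta/2<q$.

For resonant $p$ we also need a lower bound on this probability. Let $n_0$ be the least $j\ge1$ with $\hbar_j\le j$. Since $g\le1$, we have $n_0\le m$. If the first $n_0$ comparisons agree, their common sign is the answer. Hence we may take $e_0=(1+e^G)^{-n_0}$.

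Theorem 1 now bounds the probability of returning $\theta_K<\theta^*-\varepsilon$ by $\delta/16$. The same argument for the reflected problem bounds that of returning $\theta_K>\theta^*+\varepsilon$ by $\delta/16$.

*Early return.* Any query with $|\theta-\theta^*|>\varepsilon$ has $|b(\theta)|\ge g$. At distance at least $a$, this follows from the definition of $\underline\mu_a$. At smaller distances we have $\varepsilon<a$, and $\tanh z\ge\min\{z,1\}/2$ for $z\ge0$ gives
$$
|b(\theta)|\ge\min\{\lambda_\Delta\varepsilon^\kappa/(4\gamma),\,1/2\}\ge c\varepsilon^\kappa.
$$
Condition on the history before such a query, and draw all $m$ of its comparisons in advance. An early return requires $|S_m|<\hbar_m\le mg/2$, whereas $|\mathbb ES_m|\ge mg$. By Hoeffding's inequality, this has probability at most $e^{-mg^2/8}\le\delta/(2K)$. There are at most $K$ queries, so the total error probability is at most $\delta/2+\delta/8<\delta$.

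*Cost.* The bound $Km$ holds by construction. The inequality $\hbar_j\le jg/2$ is equivalent to $j\ge8g^{-2}\log((j+1)/\eta)$, so $\tau_0=O(g^{-2}\log(2/(\eta g)))$. The stated rate follows because $K$ is logarithmic and $g^{-2}\le\underline\mu_a^{-2}+c^{-2}\varepsilon^{-2\kappa}$. $\square$

### A.2. Proofs for Section 5

**Proof of Lemma 2.** Let $\Pi$ project onto the orthogonal complement of the columns of $\boldsymbol X_S$, and put $W=\Sigma_S^{-1}\boldsymbol X_S^\top\boldsymbol\xi/n$. By (II), the coordinates of $W$ are sub-Gaussian with parameter $\sigma/\sqrt{nc_{\min}}$. By (IV), each $X_j^\top\Pi\boldsymbol\xi/n$ is sub-Gaussian with parameter $C\sigma/\sqrt n$. A union bound shows that, outside an event of probability at most $4e^{-n\zeta^2/2}\le\delta$,
$$
\|W\|_\infty\le\frac\sigma{\sqrt{c_{\min}}}\Big(\sqrt{\frac{2\log s}n}+\zeta\Big)\le\frac{3\beta}8,\qquad
\max_{j\notin S}\frac{|X_j^\top\Pi\boldsymbol\xi|}n\le\frac{(1-\alpha_1)\lambda_n}2.
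$$

Let $\widetilde{\boldsymbol\theta}$ minimize the Lasso objective over vectors supported on $S$. Its first-order condition is $\widetilde{\boldsymbol\theta}_S-\boldsymbol\theta_S^*=W-\lambda_n\Sigma_S^{-1}z$ for a subgradient $z$ with $\|z\|_\infty\le1$. For $j\notin S$, condition (I) gives
$$
|X_j^\top(Y-\boldsymbol X\widetilde{\boldsymbol\theta})|/n=|X_j^\top\Pi\boldsymbol\xi/n+\lambda_nw_j^\top z|<\lambda_n.
$$
Thus $\widetilde{\boldsymbol\theta}$ solves the unrestricted problem. All solutions have the same residual, by strict convexity of the squared loss. The strict inequality forces them to vanish off $S$, and (II) then gives $\widehat{\boldsymbol\theta}^{(1)}=\widetilde{\boldsymbol\theta}$.

Let $v$ equal $\Sigma_S^{-1}z$ on $S$ and zero elsewhere. The entries of $\Sigma v$ are those of $z$ and the numbers $w_j^\top z$, so (I) and (III) give $\|v\|_\infty\le1/\alpha_2$. The choices of $\zeta$ and $H_0$ ensure $\lambda_n/\alpha_2\le3\beta/8$. Hence $\|\widehat{\boldsymbol\theta}^{(1)}-\boldsymbol\theta^*\|_\infty\le3\beta/4$, and no coordinate in $S$ is estimated as zero. $\square$

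**Proof of Theorem 3.** On $\mathcal E_1$, each $\theta_i^*$ with $i\in S$ lies in its search interval, at distance at least $\beta/4$ from both ends. That interval lies within distance $2\beta$ of $\theta_i^*$, and its uniform prior satisfies Assumption 2 with the prescribed constants.

Apply Theorem 2 conditionally on the history before each run. On $\mathcal E_1$, each coordinate has error above $\varepsilon/s^{1/\varrho}$ with conditional probability at most $\delta/s$, and the coordinates outside $S$ remain zero. A union bound and Lemma 2 give the accuracy claim.

Each run makes at most $\bar K\bar m$ comparisons whatever the outcome of the first stage, and $|\widehat S|=s$ on $\mathcal E_1$. The rate follows from $H_0=\widetilde O(\sigma^2/\beta^2)$ and the cost in Theorem 2 at precision $\varepsilon/s^{1/\varrho}$. $\square$

## Appendix B. Why Condition (R) Is Needed

Nothing in this appendix is used in the proofs above.

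**Proof of Proposition 1.** Let $2q(2p)^\ell=1$, and take
$$
D(\theta)=\gamma\operatorname{sgn}(\theta^*-\theta)\sqrt{\log(1+1/|\theta-\theta^*|)},\qquad D(\theta^*)=0.
$$
Assumptions 1 and 3 hold. This gap comes from a utility maximized at $\theta^*$: let $u$ be symmetric about $\theta^*$, vanish within distance $\Delta/2$ of it, and satisfy $u(\theta+\Delta/2)=u(\theta-\Delta/2)+D(\theta)$ for $\theta>\theta^*$. Recall from the proof of Theorem 2 that $n_0$ equal comparisons determine an answer.

*Claim.* Fix a prior whose density lies between two positive constants. Let $\theta_0$ be its median, and fix $\varepsilon>0$ with $\theta_0-\varepsilon>\min I$. Then, uniformly over $\theta^*-\theta_0\in(4^{-K},2\cdot4^{-K})$ and caps $m\ge n_0$,
$$
\mathbb P(\widehat\theta<\theta^*-\varepsilon)\ge e^{-o(K)}\qquad\text{as }K\to\infty.
\tag{B.1}
$$

The density at most doubles at each step, so $[\theta_0,\theta^*]$ has mass $O(2^{-K})$ throughout the run. Suppose the answers are correct. The first reduces the mass to the left of $\theta_0$ to $q=(2p)^{-\ell}/2$. For large $K$, the next $\ell$ queries lie to the right of $\theta^*$. Their answers restore the original density to the left of $\theta_0$. The median thus returns to $\theta_0$ every $\ell+1$ steps.

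Fix $j$ with $(2p)^j\mu_0((-\infty,\theta_0-\varepsilon])\ge1/2$. Consider the path that follows these cycles until between $j$ and $j+\ell$ steps remain, and then receives only the answer $-1$. Its final median is at most $\theta_0-\varepsilon$. Each of the final answers is given at distance at least $4^{-K}$ from the target, so together they have probability at least $e^{-O(\sqrt K)}$.

Each correct answer has probability at least $(1+e^{-|D(\theta_k)|/\gamma})^{-n_0}$. This is at least $2^{-n_0}$, and it tends to $1$ as $\theta_k\to\theta^*$. For each fixed $t>0$, only $O_t(1)$ queries in the correct part of the path are farther than $t$ from the target. To see this, use (A.3) with $t$ in place of $\varepsilon$. Correct answers never increase $A_k/B_k$. A query to the left of $\theta^*-t$ requires this ratio to be at least $1$ and multiplies it by at most $1/(2p)$. The right side is symmetric. The correct part of the path therefore has probability $e^{-o(K)}$, which proves (B.1).

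Let $\mathcal M$ be the countable set of medians that finite answer sequences produce from the uniform prior on $[-1,1]$. It is dense, by Theorem 1 and its reflection applied to independent answers of accuracy exactly $p$.

*Part 1.* Take this prior and $\varepsilon=1/4$. For $v\in\mathcal M\cap(-\frac12,\frac12)$, choose a shortest answer sequence leading to $v$. Its earlier queries differ from $v$, so its probability is bounded below for targets near $v$. Apply (B.1) to the resulting posterior. It follows that, for each $i\ge1$, there is a dense open set of targets in $(-\frac12,\frac12)$ whose failure probability exceeds $e^{-K/i}$ for some $K\ge i$ and all $m\ge n_0$.

By Baire's theorem, some target outside $\mathcal M$ belongs to all these sets. For any $C_*$, however, Theorem 2 would bound its failure probability by $O(e^{-K/C_*})$ at every large horizon $K$, a contradiction.

*Part 2.* Take $d=2$, $\boldsymbol\theta^*=(1,0)$, zero noise, and $\Sigma$ equal to the identity. For any $\omega\in(0,1/4]$, Assumptions 4 and 5 hold with $\sigma=C=c_{\min}=\beta=1$, $\alpha_1=0$, and $\alpha_2=4\omega$. Then $\lambda_n=\omega$ and the Lasso returns $(1-\omega,0)$. The target thus lies exactly $\omega$ to the right of the initial median.

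Fix $\varepsilon=1/2$. The horizon $\bar K=\Theta(\log(1/\delta))$ does not depend on $\omega$, so we may choose $\omega\in(4^{-\bar K},2\cdot4^{-\bar K})\setminus\mathcal M$. By (B.1), the failure probability is at least $\delta^{o(1)}$ as $\delta\to0$, which exceeds $2\delta$ for small $\delta$. $\square$

During the cycles above, the mass to the left of the target never exceeds $1/2+o(1)$. The step of CB's proof that does not extend to this case is therefore the occupation-time estimate taken from Lemma 1 of Frazier et al. (2019).
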